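# Moment Thresholds for Independent Component Analysis with Heavy Tails using Distance Covariance

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In *Independent Component Analysis* (ICA) one observes a sample of size $n$ from

$$X=AS, \tag{1.1}$$

where $A\in\mathbb R^{m\times m}$ is invertible and the sources $S_1,\dots,S_m$ are independent. The target is the unmixing matrix $W_0=A^{-1}$. Throughout this paper $m$ is fixed, the sample is i.i.d., the sources are nondegenerate with finite means, and at most one source is normal.

Matteson and Tsay [10] whiten the data with the sample covariance matrix and then choose the rotation that minimizes a sum of sample distance covariances $\mathcal I_n$:

$$\hat W=\hat O\hat\Sigma_X^{-1/2},\qquad \hat O\in\operatorname*{arg\,min}_{O\in\mathcal O(m)}\sum_{k=1}^{m-1}\mathcal I_n(Z_k,Z_{k+1:m}),\qquad Z=O\hat\Sigma_X^{-1/2}X. \tag{1.2}$$

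We call $\hat W$ *consistent* if its rows, scaled to unit length, converge in probability to the scaled rows of $W_0$, up to order and sign.

Davis and Ng [7] use (1.2) to identify disaster shocks with infinite variance in a vector autoregression. Their justification is Theorem 3.2 of Davis and Fernandes [5], which asserts consistency whenever the means are finite and at most one variance is infinite. (We refer throughout to the manuscript of January 2022 and have not seen later versions.) The proof there shows that the rotation converges. However, the row of $\hat W$ that should extract the heavy-tailed source has length of order $1/\hat\sigma\to0$, where $\hat\sigma$ is the sample standard deviation of that source. The error in the rotation must therefore be $o(1/\hat\sigma)$, and convergence alone does not give this.

We show that the assertion is false, even for i.i.d. data, and determine how many moments are needed when the heavy-tailed source has a bounded density. Put

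$$p_m=\frac{6m-14}{5m-11},\qquad\text{so that}\qquad p_3=1,\quad p_4=\tfrac{10}{9},\quad p_5=\tfrac87,\quad p_m\uparrow\tfrac65 .$$

1. **A sharp threshold.** Let $m\ge4$, and suppose that exactly one source has infinite variance and that this source has a bounded density. If it has a moment of order $p>p_m$, then $\hat W$ is consistent (Theorem 3.3). For every $\alpha\in(1,p_m)$, there is a model with $m-1$ gamma sources and one $\alpha$-stable source in which $\hat W$ is inconsistent (Theorem 3.4). In that model the heavy-tailed source disappears from every normalized row of $\hat W$.

2. **Other conditions for one heavy-tailed source.** For $m\ge3$, a moment of order $p>4/3$ suffices without any density. Any $p>1$ suffices if some finite-variance source has a bounded density (Theorem 3.3).

3. **Any number of heavy-tailed sources.** Suppose that the infinite-variance sources have regularly varying tails with indices in $(1,2)$. Then $\hat W$ is consistent if all indices exceed $3/2$. If a source with the lightest tail has a bounded density, it is enough that the indices are all equal, or that they all exceed $1.094$ (Theorem 3.5).

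The two results that need no density also hold for least squares residuals of a vector autoregression (Theorem 3.6). We do not settle the case $p=p_m$, and we do not claim that the conditions in items 2 and 3 are sharp.

The failure arises as follows. Whitening forces the outputs to be exactly uncorrelated, so it mixes the finite-variance sources by amounts of order $n^{-1/2}$. When their densities have poles, this adds much more than $1/n$ to the objective. The addition shrinks if an independent coordinate in $Z_{k+1:m}$ blurs the poles. The whitened heavy-tailed source is such a coordinate, but its typical values are very small. The minimizer improves the blurring by leaking another source into it, and for $\alpha<p_m$ the leak dominates.

Under finite variances, (1.2) was studied in [10]. Martinoli et al. [9] derive its limit distribution assuming, among other things, bounded densities and more than four moments. Chen and Bickel [3] analyzed prewhitening with heavy tails for a characteristic function criterion with a finite weight measure. Anderson et al. [1, 2] give other heavy-tailed algorithms, and show that the sample covariance matrix orthogonalizes the model under moments of order greater than one. Davis et al. [6] observed in simulations that gamma-type noise with small shape disturbs the distance covariance of autoregressive residuals, which is a related sensitivity to poles.

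Section 2 gives the two inequalities on which the analysis rests, and Section 3 applies them to ICA. The lemmas are proved in the Appendix.

## 2 Distance Covariance

**Notation** We write $\phi_Y$ for the characteristic function of $Y$, and $\phi_l=\phi_{S_l}$. We put $\Delta Y=Y-\dot Y$, where $\dot Y$ is an independent copy of $Y$. Sample averages are denoted by $\mathbb E_n$. The constants implied by $\lesssim$ and $\asymp$ do not depend on $n$. Since (1.2) is invariant under translations, we assume $\mathbb ES=0$.

For $X\in\mathbb R$ and $Y\in\mathbb R^q$, let $\xi(s,t)=\phi_{X,Y}(s,t)-\phi_X(s)\phi_Y(t)$. The distance covariance of Székely et al. [12] is

$$\mathcal I(X,Y)=\int|\xi|^2\,d\omega,\qquad d\omega=\frac{ds\,dt}{c_1c_q\,s^2|t|^{q+1}},$$

where $c_q$ is such that $\int(1-\cos\langle t,y\rangle)\,dt/(c_q|t|^{q+1})=|y|$. The empirical law gives $\xi_n$ and $\mathcal I_n$. By Cauchy–Schwarz,

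$$|\xi(s,t)|^2\le(1-|\phi_X(s)|^2)(1-|\phi_Y(t)|^2),\qquad \mathcal I(X,Y)\le \mathbb E|\Delta X|\,\mathbb E|\Delta Y|. \tag{2.1}$$

We measure the concentration of a source by $Q_l(r)=\mathbb P(|\Delta S_l|\le r)$. If $\pi_i$ is the mass that $S_l$ gives to $[ir,(i+1)r)$, then $Q_l(r)\ge\sum_i\pi_i^2\ge\sum_i\pi_i\pi_{i+h}$ for each $h$. Hence

$$\sup_x\mathbb P(|\Delta S_l-x|\le Lr)\le5L\,Q_l(r),\qquad L\ge1. \tag{2.2}$$

In particular $Q_l(r)\gtrsim r$ for $r\le1$. Suppose that $V=\sum_lv_lS_l$ has bounded vector coefficients and that $|v_l|\lesssim r$ outside an index set $\mathcal B$. Independence and (2.2) give

$$\mathbb P(|\Delta V|\le r)\gtrsim\prod_{l\in\mathcal B}Q_l(r). \tag{2.3}$$

The first lemma quantifies how an independent summand in $Y$ hides dependence.

**Lemma 2.1.** *Let $X=\sum_la_lS_l$ and $Y=\sum_lb_lS_l$, with $a_l\in\mathbb R$ and $b_l\in\mathbb R^q$.*

*(a) $\mathcal I(X,Y)\lesssim\sum_l|a_l||b_l|$.*

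*(b) Let $Y^\circ=Y-b_jS_j$. Suppose that $1<\gamma<2$, $\mathbb E|S_j|^\gamma<\infty$, and $\mathbb P(|\Delta Y^\circ|\le r)\le Mr$ for all $r>0$. Then*

$$\mathcal I(X,Y)\lesssim|a_j||b_j|^\gamma M^{\gamma-1}+\sum_{l\ne j}|a_l||b_l|.$$

The second lemma is a quantitative form of the Darmois–Skitovich argument (see [4]) that allows weights of different orders of magnitude. Let $\theta(u)$ be the distance from $u\in\mathbb R^m$ to the nearest coordinate axis. For a function $F$ on a fixed small cube $[-c,c]^m$, let $\operatorname{dist}(F)$ be its $L^2$ distance from the additive functions $\sum_kh_k(t_k)$.

**Lemma 2.2.** *For $1\le l\le m$, let the even functions $f_{l,n}$ converge to $f_l$ in $C^1([-2mc,2mc])$. Suppose that no $f_l$ is affine near $0$ and that at most one is quadratic near $0$. Let $\lambda_{l,n}\ge0$, and let $u_{1,n},\dots,u_{m,n}\in\mathbb R^m$ be asymptotically orthonormal. Then, for large $n$,*

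$$\max_l\lambda_{l,n}\,\theta(u_{l,n})\lesssim\operatorname{dist}\Big(\sum_l\lambda_{l,n}f_{l,n}(\langle u_{l,n},\cdot\rangle)\Big).$$

## 3 Application of Distance Covariance to ICA

### 3.1 Prewhitening and the Objective Function

Call a source *light* if its variance is finite and *heavy* otherwise. Let $\varepsilon_l$ be the reciprocal of the sample standard deviation of $S_l$. Let $D=\operatorname{diag}(\varepsilon_l)$, and let $R$ be the sample correlation matrix of $S$. We use the divisor $n$, which does not affect $\hat O$.

The matrices $G=O\hat\Sigma_X^{-1/2}A$ available in (1.2) are exactly

$$G=UD,\qquad URU^T=I. \tag{3.1}$$

We call them *feasible*. Write $\mathcal J_n(G)$ for the objective at $Z=GS$, and $\mathcal J(G)$ for its population version with $G$ held fixed. Let $\hat G=\hat WA=\hat UD$ and $\mathcal J^*=\mathcal J_n(\hat G)$. Let $u_l$ be the $l$th column of $\hat U$, and put $\theta_l=\theta(u_l)$ and $\delta^2=(\log n)/n$.

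Given the order statistics of each source, the samples of the different sources are independent random permutations. So $R_{kl}$ has conditional second moment $1/(n-1)$ for $k\ne l$, whatever the tails, and $\|R-I\|=O_P(n^{-1/2})$. Since $U^TU=R^{-1}$, the columns of $U$ are orthonormal up to this error.

Almost surely, $\varepsilon_l$ has a positive limit if $S_l$ is light and tends to $0$ if $S_l$ is heavy. If $\mathbb E|S_l|^p<\infty$ with $p<2$, the Marcinkiewicz–Zygmund law applied to $S_l^2$ gives $\varepsilon_l\ge n^{1/2-1/p}$ eventually.

**Lemma 3.1.** *With probability tending to one, the following hold.*

*(a) For $Z=GS$, every term of the objective satisfies $|\xi_n(s,t)-\xi(s,t)|\lesssim\delta$, uniformly over $|s|,|t|\le n$ and $G$ in a given bounded set.*

*(b) For every feasible $G$, $\mathcal J_n(G)\le2\mathcal J(G)+C(\log n)^2/n$.*

These statements, and the few further ones about $R$ and $\varepsilon_l$ used below, hold with deterministic constants and null sequences on events of probability arbitrarily close to one. It suffices to prove each limit along an arbitrary sequence of samples chosen from those events. **From now on we argue deterministically along such a sequence.**

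Gram–Schmidt orthonormalization of the sources, in any order, gives a feasible matrix with $U=I+O(n^{-1/2})$ triangular in that order. Lemmas 2.1(a) and 3.1(b) therefore give

$$\mathcal J^*\lesssim n^{-1/2}. \tag{3.2}$$

For a bound in the other direction, let $g_l=-\log|\phi_l|^2$ and $Z=\hat GS$. On a small cube, $|\phi_Z|$ and $\prod_k|\phi_{Z_k}|$ exceed $1/2$, and the density of $\omega$ is bounded below. By telescoping, $|\phi_Z(t)-\prod_k\phi_{Z_k}(t_k)|$ is at most the sum of the $m-1$ functions $|\xi|$ in the objective. Taking logarithms and using Lemma 3.1(a), we obtain

$$\operatorname{dist}\Big(\sum_lg_l(\varepsilon_l\langle u_l,\cdot\rangle)\Big)^2\lesssim\mathcal J^*+\delta^2. \tag{3.3}$$

For a light source, $g_l(\varepsilon_l\,\cdot)$ converges in $C^1$ near $0$. The limit is not affine, by nondegeneracy. It is quadratic only if $\Delta S_l$ is normal, and then $S_l$ is normal by Cramér's theorem.

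### 3.2 One Heavy-Tailed Source

Suppose that $m\ge3$ and that $S_m$ is the only heavy source. Write $\varepsilon=\varepsilon_m$. A finite mean implies $g_m(x)=o(|x|)$, so the $m$th summand in (3.3) is uniformly $o(\varepsilon)$. We apply Lemma 2.2 with weight one on the light sources and weight zero on a dummy function $|x|^{3/2}$. This gives

$$\max_{l<m}\theta_l\le C(\mathcal J^*+\delta^2)^{1/2}+o(\varepsilon). \tag{3.4}$$

By (3.2), $\hat U$ approaches the signed permutation matrices. This matches each source with a row, and we speak of light rows and the heavy row. Let $w$ be the largest absolute coefficient of a light source in the heavy row of $\hat G$. The heavy source has coefficient $\pm\varepsilon(1+o(1))$ in that row. Consistency is therefore equivalent to $w/\varepsilon\to0$.

Put $K=\mathcal J^*+\delta^2+\varepsilon^2$. Apart from the $m-1$ matched light entries, every entry of $\hat G$ is $O(K^{1/2})$. High frequencies give the following sharper information.

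**Lemma 3.2.** *Fix $k<m$, and for $Z=\hat GS$ write $Z_k=\sum_la_lS_l$ and $Z_{k+1:m}=\sum_lb_lS_l$.*

*(a) Suppose that row $k$ is matched with the light source $j$, and let $Y^\circ=Z_{k+1:m}-b_jS_j$. For $r\ge\max(|b_j|,\varepsilon)$,*

$$K\gtrsim|b_j|^2\,\mathbb P(|\Delta Y^\circ|\le r)/r.$$

*(b) Let $\mathcal L$ be the set of light sources matched with rows after $k$. Let $a_{\mathcal L}=(a_l)_{l\in\mathcal L}$ and $X^\circ=\sum_{l\notin\mathcal L}a_lS_l$. For $r\ge\max(|a_{\mathcal L}|,\varepsilon)$,*

$$K\gtrsim|a_{\mathcal L}|^2\,\mathbb P(|\Delta X^\circ|\le r)/r.$$

Set $d=1/(m-2)$. The number $p_m$ is the solution of

$$(3-d)\Big(\frac1{p_m}-\frac12\Big)=1. \tag{3.5}$$

**Theorem 3.3.** *Consider the i.i.d. model (1.1) with $m\ge3$. Suppose that only $S_m$ has infinite variance and that $\mathbb E|S_m|^p<\infty$. Then $\hat W$ is consistent in each of the following cases:*

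*(a) $S_m$ has a bounded density and $p>p_m$;*

*(b) some finite-variance source has a bounded density and $p>1$;*

*(c) $p>4/3$.*

*Proof.* Suppose that $w\gtrsim\varepsilon$ along a subsequence. Then (3.4) gives

$$\varepsilon^2\le K\lesssim\mathcal J^*+\delta^2. \tag{3.6}$$

Since $\varepsilon\ge n^{1/2-1/p}$, this contradicts (3.2) in case (c).

For the other cases we improve (3.2). Let $G^0$ be obtained by Gram–Schmidt in the order $m,1,\dots,m-1$, with the output belonging to $S_k$ placed in row $k$. Thus $Z_m^0=\varepsilon S_m$, and for $k<m$,

$$Z_k^0=\varepsilon_k(1+o(1))S_k+\sum_{l<k}O(n^{-1/2})S_l+O(n^{-1/2}\varepsilon)S_m. \tag{3.7}$$

We apply Lemma 2.1 to the $k$th term with $j=k$. Here $|b_k|\lesssim n^{-1/2}$, and

$$\sum_{l\ne k}|a_l||b_l|\lesssim n^{-1}+n^{-1/2}\varepsilon^2.$$

For $k=m-1$ we have $b_k=0$, so part (a) of that lemma suffices. If its part (b) applies with a common $M\gtrsim1$ for all $k\le m-2$, then letting $\gamma\uparrow2$ gives

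$$\mathcal J^*\le n^{-1+o(1)}M+Cn^{-1/2}\varepsilon^2.$$

The last term is $o(K)$. Hence, by (3.6),

$$K\le n^{-1+o(1)}M. \tag{3.8}$$

To find $M$, we look at the last two coordinates of $Y^\circ$ and condition on every source except $S_{m-1}$. By (2.2),

$$\mathbb P(|\Delta Y^\circ|\le r)\lesssim Q_{m-1}(r)\,Q_m(r/\varepsilon). \tag{3.9}$$

In case (b), label the light sources so that $S_{m-1}$ has a bounded density. We may then take $M\asymp1$. Thus $\varepsilon^2\le n^{-1+o(1)}$, which contradicts $p>1$.

In case (a), label them so that $Q_{m-1}(\varepsilon)=Q:=\min_{l<m}Q_l(\varepsilon)$. The right side of (3.9) is $O(rQ/\varepsilon)$. This follows from the bounded density of $S_m$ when $r\le\varepsilon$, and from (2.2) when $r>\varepsilon$. So (3.8) holds with $M\asymp Q/\varepsilon$.

We claim that, on the other hand,

$$K\gtrsim\varepsilon Q^{m-2}. \tag{3.10}$$

Let $S_j$ be a light source whose coefficient in the heavy row has modulus $w$.

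- Suppose that the row matched with $j$ precedes the heavy row. Apply Lemma 3.2(a) to it, noting that $|b_j|\ge w\gtrsim\varepsilon$, and take $r=\max(|b_j|,\varepsilon)$. The vector $Y^\circ$ involves $m-2$ light sources, and its heavy coefficient is $O(r)$. By (2.3), $\mathbb P(|\Delta Y^\circ|\le r)\gtrsim Q^{m-2}$.
- Otherwise apply Lemma 3.2(b) to the heavy row, with $r\asymp|a_{\mathcal L}|\asymp w$. All coefficients of $X^\circ$ are $O(r)$, so $K\gtrsim w\gtrsim\varepsilon$.

This proves (3.10). Combining it with $K\ge\varepsilon^2$ and (3.8), we get

$$\varepsilon^{2-d}Q=(\varepsilon^2)^{1-d}(\varepsilon Q^{m-2})^d\lesssim K\le n^{-1+o(1)}Q/\varepsilon.$$

The unknown concentration $Q$ cancels, leaving $\varepsilon^{3-d}\le n^{-1+o(1)}$. By (3.5), this contradicts $\varepsilon\ge n^{1/2-1/p}$ when $p>p_m$. □

The next theorem shows that $p_m$ cannot be lowered.

**Theorem 3.4.** *Let $m\ge4$ and $1<\alpha<p_m$. In the i.i.d. model (1.1), let $S_1,\dots,S_{m-1}$ be centered gamma variables with shape $1/(2m-4)$, and let $S_m$ be symmetric $\alpha$-stable. Let $A_m$ be the last column of $A$. Then for every invertible $A$ and every choice of the minimizer in (1.2), the rows $\hat W_k$ of $\hat W$ satisfy*

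$$\max_{1\le k\le m}\frac{|\hat W_kA_m|}{|\hat W_k|}\xrightarrow{P}0.$$

*In particular, $\hat W$ is not consistent.*

The stable law has a bounded density and all moments of order below $\alpha$. By Theorem 3.3(a), $\hat W$ is consistent in the same model when $p_m<\alpha<2$.

*Proof.* Put $e=1/\alpha-1/2$. By (3.5), $1/3<1/(3-d)<e<1/2$. The stable limit theorem for sums of squares and the central limit theorem allow us to assume

$$\varepsilon\asymp n^{-e},\qquad|R_{jl}|\gtrsim n^{-1/2}\quad(j<l<m).$$

In particular, $\varepsilon^2=o(n^{-1/2})$ and $n^{-1/2}=o(\varepsilon)$.

We may take unit scale, so that $|\phi_l(t)|^2=(1+t^2)^{-d/2}$ for $l<m$. The density of $\Delta S_l$ at $x$ is at most

$$C\int_0^\infty y^{d/2-1}(y+|x|)^{d/2-1}dy=C'|x|^{d-1}.$$

Two independent gamma variables of shape $d/2$ both lie in $[0,r]$ with probability of order $r^d$. So $Q_l(r)\lesssim r^d$ for all $r$, and $Q_l(r)\asymp r^d$ for $r\le1$.

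Let $B=\varepsilon^{d-1}/n$. We first show that $K=o(B)$. We then show that $w\lesssim\varepsilon$ would force $K\gtrsim B$.

**Step 1: a leak lowers the objective.** Let $\kappa=((3-d)e-1)/3>0$ and $\vartheta=\varepsilon n^\kappa$. Then $\vartheta^2\asymp Bn^{-\kappa}\to0$. Starting from (3.7), keep the outputs $2,\dots,m-1$ and set

$$Z_1=Z_1^0\cos\vartheta-Z_m^0\sin\vartheta,\qquad Z_m=Z_1^0\sin\vartheta+Z_m^0\cos\vartheta.$$

This choice is feasible. The output $Z_m$ involves only $S_1$ and $S_m$, with coefficients of exact orders $\vartheta$ and $\varepsilon$. In the $k$th term of the objective,

$$\sum_{l\ne k}|a_l||b_l|\lesssim n^{-1}+n^{-1/2}\vartheta+\vartheta\varepsilon^2\lesssim\vartheta^2.$$

It remains to bound the contribution of $j=k$ in Lemma 2.1.

For $k=1$ we have $|b_1|\lesssim\vartheta$. The outputs $2,\dots,m-1$ are triangular in $S_2,\dots,S_{m-1}$. Successive conditioning and (2.2) give $\mathbb P(|\Delta Y^\circ|\le r)\lesssim r^{d(m-2)}=r$. This term is therefore at most $n^{o(1)}\vartheta^2$.

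For $2\le k\le m-2$ we have $|b_k|\lesssim n^{-1/2}$. As in (3.9),

$$\mathbb P(|\Delta Y^\circ|\le r)\lesssim r^d\,\mathbb P(|\Delta Z_m|\le r).$$

For $r\ge\varepsilon$ we use $\mathbb P(|\Delta Z_m|\le r)\lesssim(r/\vartheta)^d$ and $2d\le1$. For $r<\varepsilon$ we use Fourier inversion, which bounds the density of $\Delta Z_m$ by

$$C\int|\vartheta t|^{-d}\exp(-c|\varepsilon t|^\alpha)\,dt\lesssim\vartheta^{-d}\varepsilon^{d-1}.$$

In both ranges we may take $M\asymp\varepsilon^{2d-1}\vartheta^{-d}=\varepsilon^{d-1}n^{-\kappa d}$. These terms are at most $n^{o(1)}(\vartheta^2+Bn^{-\kappa d})$.

For $k=m-1$ we have $b_k=0$. Altogether $\mathcal J^*\le n^{-\kappa d+o(1)}B$, by Lemma 3.1(b). Since $\delta^2+\varepsilon^2\lesssim\vartheta^2$, we conclude that $K=o(B)$.

**Step 2: without a leak the objective is larger.** Suppose that $w\lesssim\varepsilon$ along a subsequence. Let $v\to0$ be the largest modulus of an unmatched entry of $\hat U$ that lies in a light row and a light column.

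Assume first that $v>\varepsilon$ along a further subsequence. Let $v$ be attained in column $l$ and in the row matched with $j$. We have $\langle u_j,u_l\rangle=O(n^{-1/2})=o(v)$. The rows not matched with $j$ or $l$ contribute $O(v^2)$ to this inner product. So the entry in column $j$ and in the row matched with $l$ also has order $v$.

The earlier of the two rows thus has $|a_{\mathcal L}|\asymp v$, and all its coefficients except the matched one are $O(v)$. Lemma 3.2(b) with $r\asymp v$, together with (2.3), gives

$$K\gtrsim v^{1+d}\ge\varepsilon^{1+d}=n\varepsilon^2B\ge B.$$

This contradicts Step 1.

Hence $v\le\varepsilon$ eventually, and so $\theta_l\lesssim\varepsilon$ for $l<m$. The relations $\langle u_l,u_m\rangle=O(n^{-1/2})$ then give $\theta_m\lesssim\varepsilon$. Let $k<k'$ be the last two light rows, matched with $j$ and $j'$. The $(k,k')$ entry of $\hat UR\hat U^T=I$ reads

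$$\hat U_{kj}\hat U_{k'j}+\hat U_{kj'}\hat U_{k'j'}\pm R_{jj'}=O(\varepsilon^2)+o(n^{-1/2})=o(n^{-1/2}).$$

Therefore $|\hat G_{k'j}|\gtrsim n^{-1/2}$ or $|\hat G_{kj'}|\gtrsim n^{-1/2}$.

Apply Lemma 3.2 to row $k$ with $r=C\varepsilon$, using part (a) in the first case and part (b) in the second. Row $k$ is followed only by row $k'$ and possibly the heavy row. So in each of $Y^\circ$ and $X^\circ$, all coefficients are $O(\varepsilon)$ except that of one light source. By (2.3),

$$K\gtrsim n^{-1}\varepsilon^d/\varepsilon=B,$$

which again contradicts Step 1.

Thus $w/\varepsilon\to\infty$, and $|\hat G_{km}|/|\hat G_k|\to0$ for every row $k$. The theorem follows because $\hat W_kA_m=\hat G_{km}$ and $|\hat W_k|\asymp|\hat G_k|$. □

In this example $\hat U$ still approaches the signed permutation matrices. Convergence of the rotation thus holds together with inconsistency of the unmixing matrix.

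### 3.3 Several Heavy-Tailed Sources

We now allow any number of heavy sources. Suppose that for each of them $\mathbb P(|S_l|>x)$ is regularly varying with index $-\alpha_l$, where $1<\alpha_l<2$. Put $\alpha_l=2$ for light sources, and let $\alpha=\min_l\alpha_l$.

**Theorem 3.5.** *In the i.i.d. model (1.1) with these tails, $\hat W$ is consistent in each of the following cases:*

*(a) $\alpha>3/2$;*

*(b) some source with the largest $\alpha_l$ has a bounded density, and $\alpha_l+2/\alpha_l>1+2/\alpha$ for all $l$.*

The inequality in (b) holds whenever all heavy sources have the same index. Since $x+2/x\ge2\sqrt2$, it also holds whenever $\alpha>2/(2\sqrt2-1)=1.0938\ldots$

*Proof.* The stable limit theorem for sums of squares gives $\varepsilon_l=n^{1/2-1/\alpha_l+o(1)}$. We first show that

$$\mathcal J^*\le n^{-\eta+o(1)},\qquad\text{with }\eta=\tfrac12\text{ in case (a) and }\eta=1\text{ in case (b)}.$$

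Case (a) is (3.2). In case (b), label the source with the bounded density as $S_m$, and use Gram–Schmidt in the order $1,\dots,m$. In the $k$th term,

$$|a_k|\asymp\varepsilon_k,\qquad|b_k|\lesssim n^{-1/2}\varepsilon_k,\qquad\sum_{l\ne k}|a_l||b_l|\lesssim n^{-1}.$$

The last coordinate of $Y^\circ$ allows $M\asymp1/\varepsilon_m\le n^{o(1)}/\varepsilon_k$. For $1<\gamma<\alpha_k$, Lemma 2.1(b) bounds the term by $n^{-\gamma/2+o(1)}\varepsilon_k^2+C/n$. As $\gamma\uparrow\alpha_k$, the first exponent of $n$ tends to $1-2/\alpha_k-\alpha_k/2\le-1$. This proves the bound.

Next put $\lambda_l=1$ for light sources and $\lambda_l=\mathbb P(\varepsilon_l|\Delta S_l|>1)$ for heavy ones. In both cases $\lambda_l=\varepsilon_l^{\alpha_l}n^{o(1)}$. Let $f_{l,n}=g_l(\varepsilon_l\,\cdot)/\lambda_l$. For a heavy source, with $V=\varepsilon_l\Delta S_l$,

$$f_{l,n}'(x)=\frac{\mathbb E[V\sin(xV)]}{\lambda_l\,\mathbb E\cos(xV)}\longrightarrow\alpha_l\int_0^\infty y^{-\alpha_l}\sin(xy)\,dy$$

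uniformly on compact sets. Indeed, $\lambda_l^{-1}\mathbb P(|V|\in\cdot)$ converges vaguely to $\alpha_ly^{-\alpha_l-1}dy$. Karamata's theorem controls small and large $y$, since $|y\sin xy|\lesssim\min(y^2,|y|)$ and $1<\alpha_l<2$.

So $f_{l,n}$ converges in $C^1$ to a positive multiple of $|x|^{\alpha_l}$, which is not quadratic. Lemma 2.2 and (3.3) give $\lambda_l\theta_l\le n^{-\eta/2+o(1)}$. Hence

$$\Big(\frac{\theta_l\varepsilon_l}{\min_k\varepsilon_k}\Big)^2\le n^{\,2-\eta+2/\alpha-\alpha_l-2/\alpha_l+o(1)}.$$

In case (b) the exponent is negative by assumption. In case (a) it is negative because $x+2/x$ increases for $x\ge3/2$, so that $\alpha_l+2/\alpha_l\ge\alpha+2/\alpha>3/2+2/\alpha$.

It follows that $\hat U$ approaches the signed permutation matrices. Moreover, every unmatched entry of $\hat G$ is $o(\min_k\varepsilon_k)$, while the matched entries are $\pm\varepsilon_l(1+o(1))$. □

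### 3.4 ICA with Noise

Suppose now that we observe $A(S+V)$. The noise may depend in any way on the whole sample of sources, subject to

$$\varepsilon_l^2\,\mathbb E_n(V_l-\mathbb E_nV_l)^2\le n^{-1+o_P(1)},\qquad1\le l\le m. \tag{3.11}$$

**Theorem 3.6.** *Under (3.11), Theorems 3.3(c) and 3.5(a) remain true. In particular, they hold when (1.2) is applied to the least squares residuals of a causal stationary vector autoregression with i.i.d. errors $AS$, fitted with an intercept and the correct order.*

*Proof.* We may center $V$. In (3.1), $R$ is replaced by a matrix within $n^{-1/2+o(1)}$ of $I$. The noisy Gram–Schmidt outputs therefore differ from the noiseless ones by at most $n^{-1/2+o(1)}$ in empirical $L^2$ norm.

Replacing $X$ by $X'$ changes $\xi_n$ by a function whose squared modulus is at most

$$\mathbb E_n|e^{isX}-e^{isX'}|^2\;\mathbb E_n|e^{i\langle t,Y\rangle}-1|^2.$$

Its $\omega$-integral is $4\,\mathbb E_n|X-X'|\,\mathbb E_n|Y|$. The analogous bound holds for a change in $Y$. Hence (3.2) becomes $\mathcal J^*\le n^{-1/2+o(1)}$.

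On a fixed cube, the noise changes the empirical characteristic function of every feasible output vector by at most $n^{-1/2+o(1)}$. So (3.3) holds with right side $n^{-1/2+o(1)}$. The two proofs used nothing more. The statement about residuals follows from Lemma A.1. □

## A Appendix: Proofs

*Proof of Lemma 2.1.* Let $\xi_l$ be the function $\xi$ of the pair $(a_lS_l,b_lS_l)$. By independence,

$$\xi(s,t)=\prod_l\phi_l(sa_l+\langle t,b_l\rangle)-\prod_l\phi_l(sa_l)\phi_l(\langle t,b_l\rangle).$$

Replace the factors one at a time, leaving the $j$th until last. This gives

$$|\xi|\le\sum_{l\ne j}|\xi_l|+|\xi_j|\,|\phi_{Y^\circ}(t)|.$$

By (2.1), $\int|\xi_l|^2d\omega\lesssim|a_l||b_l|$, which proves (a).

For (b), we use (2.1) and $1-|\phi_j(x)|^2\lesssim|x|^\gamma$ to get

$$\int|\xi_j|^2|\phi_{Y^\circ}|^2d\omega\lesssim|a_j||b_j|^\gamma\int|\phi_{Y^\circ}(t)|^2|t|^{\gamma-1-q}dt=C|a_j||b_j|^\gamma\,\mathbb E|\Delta Y^\circ|^{1-\gamma}.$$

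The equality is the Riesz energy formula (see [11]); it follows by writing $|t|^{\gamma-1-q}$ as a mixture of Gaussian functions. Since $0<\gamma-1<1$, the hypothesis gives $\mathbb E|\Delta Y^\circ|^{1-\gamma}\lesssim M^{\gamma-1}$. □

*Proof of Lemma 2.2.* Let $F_n$ be the sum in the statement and let $\tau_n=\max_l\lambda_{l,n}\theta(u_{l,n})$. Suppose that $\operatorname{dist}(F_n)/\tau_n\to0$ along a subsequence. Passing to a further subsequence, we may assume that $u_{l,n}\to u_l$, an orthonormal basis.

Call $l$ *mixed* if $\theta(u_l)>0$. For such $l$ we may assume that $\lambda_{l,n}/\tau_n\to\rho_l<\infty$.

For any other $l$, evenness lets us assume that $u_l$ is a standard basis vector, say the $k(l)$th. Let $r_{l,n}$ be the part of $u_{l,n}$ orthogonal to it. We may assume that $\lambda_{l,n}r_{l,n}/\tau_n\to v_l$. By the definition of $\tau_n$, some $\rho_l$ or some $v_l$ is nonzero.

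For each unmixed $l$, subtract from $F_n$ the function $\lambda_{l,n}f_{l,n}(\langle u_{l,n}-r_{l,n},t\rangle)$, which depends on one coordinate. Divide by $\tau_n$. By $C^1$ convergence, the result tends uniformly to

$$F(t)=\sum_{l\text{ mixed}}\rho_lf_l(\langle u_l,t\rangle)+\sum_{l\text{ unmixed}}f_l'(t_{k(l)})\langle v_l,t\rangle.$$

Since $\operatorname{dist}(F)=0$, we have $\partial_k\partial_{k'}F=0$ for $k\ne k'$, in the sense of distributions.

Take $k=k(l)$ with $l$ unmixed. By orthogonality, the mixed vectors have zero $k$th coordinate. So

$$v_{l,k'}f_l''(t_k)+v_{l',k}f_{l'}''(t_{k'})=0,$$

where the second term is present only if $k'=k(l')$ for some unmixed $l'$. If $v_{l,k'}\ne0$, then $f_l''$ is constant near $0$, and the constant is nonzero. This forces $f_{l'}''$ to be a nonzero constant too, which is excluded. Hence every $v_l$ is zero.

We are left with

$$\sum_{l\text{ mixed}}\rho_l\,u_{l,k}u_{l,k'}\,f_l''(\langle u_l,t\rangle)=0.$$

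The variables $\langle u_l,t\rangle$ are distinct orthogonal coordinates, so each summand is constant near $0$. Its coefficient therefore vanishes unless $f_l$ is quadratic. At most one summand remains, so its coefficient vanishes too. Each mixed vector has two nonzero coordinates, and hence every $\rho_l$ is zero. This is a contradiction. □

*Proof of Lemma 3.1.* Write $\|h\|_n^2=\mathbb E_n|h|^2$. Consider the functions $h$ of the forms

$$e^{i\langle v,S\rangle}-1\qquad\text{and}\qquad(e^{i\langle v,S\rangle}-1)(e^{i\langle v',S\rangle}-1),\qquad|v|,|v'|\le n^2.$$

They are bounded by $4$ and are $O(|S|)$-Lipschitz in their parameters. Take a parameter net of mesh $n^{-2}$, which has polynomial size. Apply Bernstein's inequality to $h$ and to $|h|^2$. With probability tending to one, at all net points,

$$|(\mathbb E_n-\mathbb E)h|\lesssim\delta(\mathbb E|h|^2)^{1/2}+\delta^2,\qquad\mathbb E|h|^2\le2\|h\|_n^2+C\delta^2.$$

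Since $\mathbb E_n|S|\to\mathbb E|S|$, it follows that $|(\mathbb E_n-\mathbb E)h|\lesssim\delta\|h\|_n+\delta^2$ for all parameters.

For a term $(X,Y)=(Z_k,Z_{k+1:m})$, put $f=e^{isX}-1$ and $g=e^{i\langle t,Y\rangle}-1$. Then $\xi_n=\mathbb E_nfg-\mathbb E_nf\,\mathbb E_ng$, and similarly for $\xi$. For $|s|,|t|\le n$ we obtain

$$|\xi_n-\xi|\lesssim\delta(\|fg\|_n+\|f\|_n\|g\|_n)+\delta^2.$$

This proves (a).

For feasible $G$, the sample covariance matrix of $Z$ is $I$. By (2.1), $|\xi_n|^2\le H:=\min(1,s^2)\min(1,|t|^2)$. So the region where $|s|>n$ or $|t|>n$ contributes $O(1/n)$ to $\mathcal I_n$. Elsewhere,

$$|\xi_n|^2\le2|\xi|^2+C\delta^2(\|fg\|_n^2+\|f\|_n^2\|g\|_n^2)+C\min(\delta^4,H).$$

The sum in parentheses has integral $4\,\mathbb E_n|X||Y|+4\,\mathbb E_n|X|\,\mathbb E_n|Y|$. This is $O(1)$, because $\mathbb E_n|Z|^2=m+|G\,\mathbb E_nS|^2$. Finally, integrating first in $s$,

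$$\int\min(\delta^4,H)\,d\omega\lesssim\int_0^\infty\min(r^2,\delta^2r,\delta^2)\frac{dr}{r^2}\lesssim\delta^2\log n.$$

This proves (b). □

*Proof of Lemma 3.2.* We use two elementary facts. The first is Esseen's inequality: for a real random variable $V$,

$$\int_0^T|\phi_V(x)|^2dx\ge\int_0^T\Big(1-\frac xT\Big)|\phi_V(x)|^2dx=\mathbb E\frac{1-\cos(T\Delta V)}{T(\Delta V)^2}\ge\frac T3\,\mathbb P\Big(|\Delta V|\le\frac1T\Big). \tag{A.1}$$

Second, let $V$ be a random vector with finite covariance matrix $\Sigma$. The map $x\mapsto e^{i\langle x,V\rangle}$ is differentiable in $L^2$, so

$$\phi_V(x+y)-\phi_V(x)\phi_V(y)=-x^T\Sigma y+o(|x||y|)\qquad(x,y\to0). \tag{A.2}$$

Below, $c>0$ is a small constant. All frequencies used are at most $n$, since $\varepsilon\ge n^{-1/2}$.

(a) Each $\phi_l$ is Lipschitz, and $|a_l|\lesssim K^{1/2}$ for $l\ne j$. With Lemma 3.1(a), this gives for $|s|\le1$

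$$\xi_n(s,t)=\big[\phi_j(sa_j+\langle t,b_j\rangle)-\phi_j(sa_j)\phi_j(\langle t,b_j\rangle)\big]\phi_{Y^\circ}(t)+O(K^{1/2}).$$

Let $c/2\le s\le c$ and $|t|\le c/r$. Since $|a_j|\asymp1$, (A.2) shows that the bracket has modulus at least a constant times $|\langle t,b_j\rangle|$. Therefore

$$\langle t,b_j\rangle^2|\phi_{Y^\circ}(t)|^2\lesssim|\xi_n(s,t)|^2+K.$$

Integrate this over the part of the region where $|t|\ge1$, which has bounded $\omega$-measure. Over the part where $|t|\le1$, the left side has integral $O(|b_j|^2)=O(K)$. In polar coordinates we obtain

$$K\gtrsim\int_{|z|=1}\langle z,b_j\rangle^2\int_0^{c/r}|\phi_{Y^\circ}(xz)|^2\,dx\,dz.$$

Applying (A.1) to $\langle z,Y^\circ\rangle$ proves (a).

(b) Now $|b_l|\lesssim K^{1/2}$ for $l\notin\mathcal L$. So for $|t|\le1$,

$$\xi_n(s,t)=\xi_{\mathcal L}(s,t)\,\phi_{X^\circ}(s)+O(K^{1/2}),$$

where $\xi_{\mathcal L}$ belongs to the pair $(\sum_{\mathcal L}a_lS_l,\sum_{\mathcal L}b_lS_l)$.

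Put $y=\sum_{\mathcal L}\operatorname{Var}(S_l)a_lb_l$. The vectors $b_l$, $l\in\mathcal L$, are asymptotically orthogonal and have lengths of order one. Hence $|y|\asymp|a_{\mathcal L}|$.

Let $|s|\le c/r$, $c/2\le|t|\le c$ and $\langle t,y\rangle\ge|t||y|/2$. By (A.2), $|\xi_{\mathcal L}|\gtrsim|s||a_{\mathcal L}|$. Integrate as in (a), treating $|s|\le1$ separately. This yields

$$K\gtrsim|a_{\mathcal L}|^2\int_0^{c/r}|\phi_{X^\circ}(s)|^2ds,$$

and (A.1) completes the proof. □

**Lemma A.1.** *In the autoregression of Theorem 3.6, the residuals have the form $A(S+V)$, and the left side of (3.11) is $O_P((\log n)/n)$.*

*Proof of Lemma A.1.* We combine the argument of Lai and Wei [8] with conditioning on order statistics. Let $x_t$ be the regressor vector, including the constant, and let $\Pi$ be the projection of $\mathbb R^n$ onto the regressors. Let $z\in\mathbb R^n$ be the standardized sample of $S_l$. Since $V_l=-\Pi S_l$, we must show that $|\Pi z|^2=O_P(\log n)$.

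Let $\mathcal F_t$ be generated by the presample errors, the other sources, the order statistics of source $l$, and its first $t$ values. Then $x_t$ is $\mathcal F_{t-1}$-measurable.

The conditional moments $\mu_t=\mathbb E[z_t\mid\mathcal F_{t-1}]$ and $\nu_t=\mathbb E[z_t^2\mid\mathcal F_{t-1}]$ are the averages of $z_t,\dots,z_n$ and of their squares. Sampling without replacement gives $\mathbb E\mu_t^2\le1/(n-t+1)$, so $|\mu|^2=O_P(\log n)$. The sequence $\nu_t$ is a nonnegative martingale with mean one, so $\max_t\nu_t=O_P(1)$.

Put

$$\Gamma_t=I+\sum_{s\le t}x_sx_s^T,\qquad N_t=\sum_{s\le t}x_s(z_s-\mu_s),\qquad L_t=N_t^T\Gamma_t^{-1}N_t,\qquad h_t=x_t^T\Gamma_t^{-1}x_t.$$

Then $\mathbb E[L_t\mid\mathcal F_{t-1}]\le L_{t-1}+\nu_th_t$. Also $h_t=1-\det\Gamma_{t-1}/\det\Gamma_t$. Since $\mathbb E|x_t|<\infty$, we have $\sum_th_t\le\log\det\Gamma_n=O_P(\log n)$. Stopping before the predictable sum $\sum\nu_th_t$ exceeds $C\log n$ and applying Markov's inequality gives $L_n=O_P(\log n)$.

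No nontrivial linear combination of the regressors vanishes almost surely. Indeed, a nonconstant combination contains a nondegenerate most recent error term that is independent of the rest. The ergodic theorem applied to $x_tx_t^T/|x_t|^2$ now shows that $\sum_tx_tx_t^T\ge I$ eventually. Hence $|\Pi(z-\mu)|^2\le2L_n$, and the lemma follows. □
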